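# Trapping Sets of the Non-Saturating Sum-Product Decoder in Variable-Irregular Protograph LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low-density parity-check (LDPC) codes of constant variable degree, a sum-product decoder that never saturates its messages eventually overcomes elementary non-codeword trapping sets with cycle-free surroundings. We show that, among protograph codes, constant variable degree is also necessary for this. We consider connected protographs with variable degrees at least two and check degrees at least three, on the additive white Gaussian noise (AWGN) channel, at noise levels where density evolution converges at least exponentially.

If the protograph is variable-regular, every finite set with cycle-free surroundings that contains no stopping set is almost surely corrected. Otherwise, some elementary set of this kind, with at most two unsatisfied checks, traps the decoder forever with positive probability. If an irregular protograph has no cycle of degree-two variable nodes, we also construct lifts of growing length $n$ whose frame error rate stays above a constant for $n^{\gamma}$ iterations, while the maximum-likelihood error rate is at most $\exp(-n^{\gamma})$. When all variable degrees are at least three, a degree-dependent attenuation restores the cycle-free guarantee of the regular case.

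## I. Introduction

LDPC codes, introduced by Gallager [1], are usually decoded by the sum-product algorithm (SPA) operating on log-likelihood ratios (LLRs). Their error rate falls steeply near the decoding threshold and then often flattens into an *error floor*. MacKay and Postol [2] and Richardson [3] traced the floor in the AWGN channel to small subgraphs, now called *trapping sets*. Dolecek *et al.* [4] gave a combinatorial description of the dominant ones, the *absorbing sets*.

Sun [5] modeled an elementary trapping set as a linear system driven by the rest of the graph. In a code of variable degree $d_\mathrm{v}\ge3$, the incorrect LLRs inside a non-codeword set grow at a rate $r<d_\mathrm{v}-1$, while the correct LLRs outside grow at rate $d_\mathrm{v}-1$. The outside therefore wins unless the decoder saturates. Schlegel and Zhang [6] and Butler and Siegel [7] refined the model, and the latter lowered several published floors by orders of magnitude by removing saturation. Zhang and Siegel [8] proved a correction theorem for the SPA itself, assuming a separation condition and correct channel values outside the set.

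Related analyses treat checks of degree two [9], saturated min-sum decoding of absorbing sets [10], and saturated density evolution [11].

The analyses in [7] and [8] assume constant variable degree. Butler and Siegel report that Sun's conclusion covers irregular codes under additional conditions, and they hope that their own techniques will extend. Zhang and Siegel note that an extension does not appear straightforward. Since many codes in use are irregular, we ask which degree structures allow the removal of saturation to remove the trapping sets.

For protographs with the degree bounds stated above, and in Sun's setting of cycle-free surroundings, the answer is *exactly the variable-regular ones*. A check node never sends a message larger in magnitude than its smallest input. The slowest part of an irregular code therefore acts as a saturation level that rises with the iteration count, and a suitably built set can keep pace with it. The comparison of growth rates is Sun's idea. We show that every irregular protograph supports a set that wins this comparison, and that such a set can be made to trap the exact nonlinear decoder. The second step is needed because a higher growth rate alone does not imply trapping (Example 2).

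Section II fixes terminology. Section III determines the growth of the LLRs outside a trapping set. Section IV treats regular codes and the attenuated decoder, and Section V proves the characterization. Section VI gives a counting rule for small sets in a subclass of protographs. Section VII treats finite codes. Two technical proofs appear in the appendices.

## II. Preliminaries

### A. Protographs and Lifts

A *protograph* $P$ is a finite bipartite multigraph of variable and check nodes, with edge set $E$. It is *variable-regular* if all variable degrees $d(v)$ are equal, and *variable-irregular* otherwise. The extreme variable degrees are $d_{\min}$ and $d_{\max}$. A *degree-two cycle* is a cycle, possibly of length two, whose variable nodes all have degree two.

**Assumption 1.** Throughout, $P$ is connected, $d_{\min}\ge2$, and every check degree is at least three.

A *lift* is a Tanner graph, finite or infinite, with a map to $P$ that is bijective on the edges at each node. The image of a node or edge is its *type*. Objects defined on $E$ are carried to lifts through types. For an edge $e$, let $v(e)$ be its variable node, $V_e$ the set of other edges at that node, and $C_e$ the set of other edges at its check node. Vector inequalities are entrywise.

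We use two known graph facts.

- **(F1)** In a finite connected leafless multigraph other than a cycle, any directed edge can be reached from any other by a non-backtracking walk [7, App. A].
- **(F2)** Every finite connected multigraph has finite connected covers of arbitrarily large girth, since free groups are residually finite. Every protograph has lifts with $n\to\infty$ variable nodes and girth $\Omega(\log n)$ [12, Sec. IV].

### B. The AWGN Channel and SPA Decoding

By symmetry we assume that the all-zero codeword is sent. The channel LLRs $\lambda_v$ are independent Gaussians with mean $2/\sigma^2$ and variance $4/\sigma^2$. The non-saturating SPA starts from $x_e^0=\lambda_{v(e)}$ and computes

$$
y_e^l=2\tanh^{-1}\prod_{f\in C_e}\tanh\frac{x_f^l}{2},\qquad
x_e^{l+1}=\lambda_{v(e)}+\sum_{g\in V_e}y_g^l. \tag{1}
$$

The soft output is $\tilde\lambda_v^{l+1}=\lambda_v+\sum_{g:\,v(g)=v}y_g^l$. Node $v$ is *eventually correct* if $\tilde\lambda_v^l>0$ for all large $l$.

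Let $\kappa_0$ be the natural logarithm of the largest check degree, and let $\kappa=d_{\max}\kappa_0$. The check update is odd in each argument and satisfies

$$
|y_e^l|\le\min_{f\in C_e}|x_f^l|,\qquad
e^{-y_e^l}\le\sum_{f\in C_e}e^{-x_f^l},\qquad
y_e^l\ge\min_{f\in C_e}x_f^l-\kappa_0. \tag{2}
$$

The middle inequality follows by induction from the two-input identity $e^{-y}=(e^{-x_1}+e^{-x_2})/(1+e^{-x_1-x_2})$, and it implies the last.

Let $X_e^l$ be the message on an edge of type $e$ in the cycle-free lift, whose law is given by density evolution (DE). For $0<\theta\le1$ put

$$
u_e^l(\theta)=-\ln\mathbb E\,e^{-\theta X_e^l},\qquad u_e^l=u_e^l(1/2).
$$

The number $e^{-u_e^l}$ is a Bhattacharyya parameter. By channel degradation, $u_e^l$ is positive and is nonincreasing in $\sigma$ [13, Ch. 4].

**Definition 1.** The noise level $\sigma$ is *admissible* if $\liminf_l u_e^l/l>0$ for every $e\in E$.

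The proof of Lemma 2 shows that every sufficiently small $\sigma$ is admissible. It also shows that, when $P$ has no degree-two cycle, admissibility is just convergence of DE to zero error.

### C. Trapping Sets and Their Surroundings

For a finite set $\mathcal S$ of variable nodes in a lift, let $B_{\mathcal S}$ be the subgraph formed by the edges at $\mathcal S$. We call $\mathcal S$ an $(a,b)$ set if $|\mathcal S|=a$ and $B_{\mathcal S}$ has $b$ checks of odd degree. The set is *elementary* if all checks of $B_{\mathcal S}$ have degree one or two. It is a *stopping set* if it is nonempty and $B_{\mathcal S}$ has no check of degree one. An *input edge* joins a check of $B_{\mathcal S}$ to a variable node outside $\mathcal S$, and the messages $x^l$ on these edges are the *inputs*.

**Definition 2.** The set $\mathcal S$ is *isolated* if $B_{\mathcal S}$ is connected and contains every cycle of the lift.

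This is the setting of [5]. The surroundings are noisy but cycle-free, so the inputs are independent copies of the processes $(X_e^l)_l$ and are independent of the channel values on $\mathcal S$. Any connected $B_{\mathcal S}$ becomes isolated when the rest of the lift is replaced by trees.

Let $\mathcal S$ be elementary. Its *states* are the edges of $B_{\mathcal S}$ at degree-two checks. For a state $g$, let $\bar g$ be the other state at the same check. Let $s_v$ and $b_v$ count the degree-two and degree-one checks at $v$, and let $\mathbf b$ be the vector on the states with entries $b_{v(e)}$. The state matrix of [5], [7] acts by

$$
(\mathbf Az)_e=\sum_{\text{states }g\in V_e}z_{\bar g}.
$$

Its spectral radius $r$ is the *gain* of $\mathcal S$.

## III. LLR Growth Outside the Trapping Set

### A. The Growth Rate of a Protograph

For large positive messages, (1) is close to the map

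$$
F(x)_e=\sum_{g\in V_e}\ \min_{f\in C_g}x_f,\qquad x\in\mathbb R^E,
$$

which is monotone, positively homogeneous, and superadditive. Define

$$
\mu=\sup\{t:\ F(x)\ge tx\text{ for some }x>0\},\qquad m_l=1+\mu+\dots+\mu^l .
$$

Clearly $d_{\min}-1\le\mu\le d_{\max}-1$. Maps of this kind have an established Perron–Frobenius theory [14]. We need only the following, which is proved in Appendix A.

**Lemma 1.**

a) There is a vector $\phi\ge\mathbf 1$ with $F(\phi)\ge\mu\phi$.

b) There are a nonempty set $K\subseteq E$ and a map $\pi$ from $\bigcup_{e\in K}V_e$ onto $K$ such that $\pi(g)\in C_g$ and

$$
\sum_{g\in V_e}\phi_{\pi(g)}=\mu\phi_e\qquad(e\in K). \tag{3}
$$

c) If $P$ has no degree-two cycle, then $\mu>1$.

We fix $\phi$, $K$, and $\pi$, and call an edge *slow* if its type is in $K$. In any lift, a slow edge satisfies

$$
|x_e^{l+1}|\le|\lambda_{v(e)}|+\sum_{g\in V_e}|x^l_{\pi(g)}|. \tag{4}
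$$

By (3), unrolling (4) produces at most $\mu^j\phi_e$ terms at depth $j$. Thus $|x_e^l|$ is bounded by a sum of at most $\phi_{\max}m_l$ channel magnitudes, where $\phi_{\max}=\max_e\phi_e$.

### B. Bounds on the Messages

**Lemma 2.** Let $\sigma_0$ be admissible. There is a constant $\Gamma_0\ge1$, depending only on $P$ and $\sigma_0$, such that for each $\sigma\le\sigma_0$ there is an $\alpha>0$ with

$$
\begin{aligned}
\Pr\{X_e^l<\alpha m_l\phi_e\}&\le e^{-\alpha m_l/2} &&(e\in E),\\
\Pr\{|X_e^l|>\Gamma_0\alpha m_l\}&\le e^{-m_l} &&(e\in K)
\end{aligned}\tag{5}
$$

for all $l$. In particular, almost surely these events occur for only finitely many $l$.

*Proof.* By (2), $e^{-\theta y}\le\sum_fe^{-\theta x_f}$. Independence then gives the recursion, familiar for $\theta=1/2$ from [12], [15],

$$
u^{l+1}(\theta)\ge F(u^l(\theta))+\bigl(2\theta(1-\theta)/\sigma^2-\kappa\bigr)\mathbf 1. \tag{6}
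$$

Put $\beta=1/(2\sigma^2)$, so that $u^0=\beta\mathbf 1$. If $\beta\ge2\kappa$, induction on (6) gives $u^l\ge\beta m_l\phi/(2\phi_{\max})$.

At $\sigma_0$ we have $u^l\ge c_0m_l\phi$ for some $c_0>0$ and all $l$. For $\mu=1$ this is admissibility. For $\mu>1$, note that $u^l\ge t\phi$ with $t>0$ implies $u^{l+1}\ge(\mu t-\kappa)\phi$, which gives growth at rate $\mu$ once $t>\kappa/(\mu-1)$. By degradation, the same bound holds for all $\sigma\le\sigma_0$.

Together these give $u^l\ge\alpha m_l\phi$ with $\alpha=c_1\beta$, where $c_1=\min\{c_0/(2\kappa),\,1/(2\phi_{\max})\}$. Markov's inequality yields the first bound in (5).

For the second, write $\lambda/\beta=4+\sqrt{8/\beta}\,Z$ with $Z$ standard Gaussian. Hence $\mathbb E\,e^{|\lambda|/\beta}\le e^{c_2}$, with $c_2$ depending only on $\sigma_0$. Unrolling (4) on the tree gives $\mathbb E\,e^{|X_e^l|/\beta}\le e^{c_2\phi_{\max}m_l}$. Take $\Gamma_0=(c_2\phi_{\max}+1)/c_1$. The last claim follows from the Borel–Cantelli lemma, since $m_l>l$. ∎

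## IV. Variable-Regular Codes and Attenuation

Part a) of the next theorem is essentially the conclusion of [5], [7], [8]. We prove it in the form needed here, with noisy surroundings and without a linear model. Part b) uses a normalization by $d(v)-1$, which also appears in the attenuated decoders of [16], [17].

**Theorem 3.** Let $\sigma$ be admissible, and let $\mathcal S$ be isolated and contain no stopping set.

a) If $P$ is variable-regular, then almost surely every node of $\mathcal S$ is eventually correct.

b) The same holds for any $P$ with $d_{\min}\ge3$ if each $x_e^l$ with $l>l_0$ is multiplied by $(d_{\min}-1)/(d(v(e))-1)$ before it is sent. Here $l_0$ depends only on $P$ and $\sigma$.

*Proof.* If all variable degrees are two, any cycle in $B_{\mathcal S}$ would give a stopping set. The lift is therefore cycle-free and Lemma 2 applies. In every other case a) is an instance of b), so let $q=d_{\min}-1\ge2$.

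Choose $l_0$ with $\min_eu_e^{l_0}\ge2\kappa$. The attenuation factors are at most one, so Jensen's inequality gives $\min_eu_e^{l+1}\ge q\min_eu_e^l-\kappa$ for the attenuated messages and $l\ge l_0$. Thus $u_e^l\ge\alpha q^l$ with $\alpha=\kappa q^{-l_0}$. As in Lemma 2, almost surely every input is at least $\alpha q^l$ for all large $l$.

Put $\delta_e^l=\max\{0,\alpha-x_e^l/q^l\}$, which eventually vanishes on input edges. On the edges of $B_{\mathcal S}$, (2) gives

$$
\delta_e^{l+1}\le\frac1{|V_e|}\sum_{g\in V_e}\max_{f\in C_g}\delta_f^l+O(q^{-l}).
$$

The sequences $\delta_e^l$ are therefore bounded, and their upper limits $\delta_e$ satisfy the same inequality with no error term.

Suppose that $\max_e\delta_e>0$. For each maximizing edge $e$ and each $g\in V_e$, we can choose a maximizing edge in $C_g$, which lies in $B_{\mathcal S}$. Let $U$ be a minimal nonempty set of maximizing edges closed under these choices. By minimality, each member of $U$ is chosen by some member of $U$.

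Consider $v(e)$ for $e\in U$. The check of each $g\in V_e$ has a second neighbor in $v(U)$ by closure. So does the check of $e$, because $e$ is chosen. Thus $v(U)$ is a stopping set, a contradiction. Hence every $\delta_e$ is zero, and $\tilde\lambda_v^l\to\infty$ on $\mathcal S$. ∎

## V. Variable-Irregular Codes

### A. A Sufficient Condition for Trapping

Let $\mathcal S$ be elementary and $\Gamma\ge1$. A *$\Gamma$-certificate* is a vector $z\le\mathbf 1$ on the states, possibly with negative entries, such that

$$
\mathbf Az-\Gamma\mathbf b\ge\mu z. \tag{7}
$$

It *holds* node $v$ if $\sum_gz_{\bar g}\ge\Gamma b_v$, where $g$ runs over the states at $v$. Certificates resemble the equilibria of [10], with the fixed saturation level replaced by a growing one.

**Lemma 4.** Let $\mathcal S$ be an elementary set in any lift, with a $\Gamma$-certificate $z$. Suppose that:

1. for $l<l_0$, all inputs have magnitude at most $\Lambda$;
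2. for $l_0\le l<L$, all inputs are at least $\alpha m_l$, and every degree-one check has an input of magnitude at most $\Gamma\alpha m_l$;
3. $\lambda_v\le-\Lambda'$ on $\mathcal S$, where $\Lambda'=d_{\max}\Lambda+\alpha m_{l_0}+\kappa$.

Then, through iteration $L$, we have $-x_e^l\ge\alpha m_lz_e$ on every state and $\tilde\lambda_v^l<0$ at every held node.

*Proof.* Each check of $B_{\mathcal S}$ has an input edge, so its messages to $\mathcal S$ have magnitude at most $\Lambda$ for $l<l_0$. This proves both claims for $l\le l_0$.

Suppose that the bound on the states holds at some $l$ with $l_0\le l<L$. For a state $g$, oddness and (2) give

$$
-y_g^l\ge\min\{-x_{\bar g}^l,\ \alpha m_l\}-\kappa_0\ge\alpha m_lz_{\bar g}-\kappa_0,
$$

where we used $z\le\mathbf 1$. At a degree-one check, $-y_g^l\ge-\Gamma\alpha m_l$. Summing and applying (7),

$$
-x_e^{l+1}\ge\Lambda'-\kappa+\alpha\mu m_lz_e\ge\alpha(1+\mu m_l)z_e=\alpha m_{l+1}z_e .
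$$

Summing over all edges at a held node gives $-\tilde\lambda_v^{l+1}\ge\Lambda'-\kappa>0$. ∎

### B. Sets That Outgrow Their Surroundings

A *transition* is a pair of distinct edges of $P$ at a common check. A *pattern* is a finite multigraph whose vertices are copies of variable nodes of $P$. A copy of $v$ has one half-edge for each edge at $v$, and every edge of the pattern joins two half-edges whose types form a transition.

Placing a check node on each edge of a loopless pattern produces an elementary $(a,0)$ set whose states are the half-edges. A finite cover of a pattern is again a pattern.

**Lemma 5.** If $P$ is variable-irregular, there is a connected loopless pattern that uses every transition, has an irreducible state matrix, and has gain $r>\mu$.

*Proof.* By (F1), some non-backtracking walk in $P$ uses every transition. Unroll it into a path on distinct copies of variable nodes.

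Let $N$ be a large common multiple of the numbers $|C_e|$, and add vertices until each variable node has $N$ copies. There are then $N$ half-edges of type $e$, and $e$ belongs to $|C_e|$ transitions. We may therefore complete the path to a pattern that uses each transition $\{e,f\}$ exactly $N/|C_e|$ times. Keep the component containing the path, and remove loops by passing to a connected cover. The result is leafless and has a vertex of degree at least three, so $\mathbf A$ is irreducible by (F1).

We have $\mathbf A\phi\ge F(\phi)\ge\mu\phi$. If $r\le\mu$, multiplying by the positive left Perron vector shows that both inequalities are equalities. Every transition occurs, so $\mathbf A\phi=F(\phi)$ forces $\phi$ to be constant on each $C_g$. Since check degrees are at least three, $\phi$ is constant on the edges at each check.

The equality $F(\phi)=\mu\phi$ now reads $\sum_{g\in V_e}\phi_g=\mu\phi_e$. Summing over the edges $e$ at $v$ gives $d(v)-1=\mu$ for every $v$, contrary to irregularity. ∎

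A pattern is a codeword, but its surplus gain can pay for cutting an edge.

**Lemma 6.** Let $P$ be variable-irregular, $\Gamma\ge1$, and $0<\epsilon<1$. There is a connected elementary $(a,b)$ set with $b\in\{1,2\}$, and with girth as large as desired, such that every degree-one check has a slow input edge and some $\Gamma$-certificate holds at least $(1-\epsilon)a$ nodes.

*Proof.* Let $h$ be the right Perron vector of the pattern in Lemma 5, scaled to have largest entry one. Put

$$
\eta=(r-\mu)\min_eh_e,\qquad J=\lceil(1+\Gamma)/\eta\rceil .
$$

Take a connected cover $H$ of girth greater than $2J+2$. The lifted vector $h$ is still an eigenvector with eigenvalue $r$.

Fix $f\in K$. The check of $f$ has a transition avoiding $f$. Cut one edge of $H$ that uses this transition, and attach a degree-one check to each loose half-edge. Each such check has an input edge of type $f$. If the cut disconnects $H$, keep one component.

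For a state $e$, let $j(e)$ be the least number of vertices on a non-backtracking walk that enters through a loose half-edge and leaves through $e$. Take $j(e)=\infty$ if there is no such walk. Define

$$
D_e=\max\{0,\ 1+\Gamma-\eta j(e)\},\qquad z=h-D .
$$

Compare $(\mathbf Az-\Gamma\mathbf b)_e$ with $rh_e$ term by term. A loose half-edge in $V_e$ causes a loss of at most $1+\Gamma$, and then $j(e)=1$. A state $g\in V_e$ causes a loss of $D_{\bar g}$, and then $j(e)\le j(\bar g)+1$. In both cases the loss is at most $D_e+\eta$.

At most one member of $V_e$ causes a nonzero loss, because two would produce a cycle of length at most $2J+2$ in $H$. Since $\mu\ge1$,

$$
(\mathbf Az-\Gamma\mathbf b)_e\ge rh_e-\eta-D_e\ge\mu h_e-D_e\ge\mu z_e .
$$

Thus $z$ is a certificate. It holds every node at distance greater than $J$ from the cut. The number of other nodes is bounded independently of $H$, whereas $a$ tends to infinity with the girth. ∎

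### C. The Characterization

**Theorem 7.** Let $\sigma_0$ be admissible. The following are equivalent.

a) $P$ is variable-regular.

b) For every isolated set containing no stopping set, almost surely all its nodes are eventually correct under the non-saturating SPA at noise level $\sigma_0$.

Moreover, let $P$ be variable-irregular and $0<\epsilon<1$. Then there is an isolated elementary $(a,b)$ set with $b\in\{1,2\}$, no stopping set, and girth as large as desired, with the following property. At every $\sigma\le\sigma_0$, with positive probability, at least $(1-\epsilon)a$ of its nodes are wrong at every iteration.

*Proof.* Theorem 3 shows that a) implies b), so it remains to prove the last statement. Apply Lemma 6 with $\Gamma=\Gamma_0$, and attach trees to isolate the set. A stopping set inside it would be closed under adjacency through degree-two checks. It would then be the whole set, which has a degree-one check. So there is none.

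Fix $\sigma\le\sigma_0$. By Lemma 2, we can choose $l_0$ and then $\Lambda$ so that conditions 1 and 2 of Lemma 4 hold for $L=\infty$ with probability at least $1/2$. Condition 3 is independent of these and has positive probability. ∎

When $d_{\min}\ge3$, this set is an absorbing set in the sense of [4], since each node has at most one unsatisfied check.

## VI. Small Trapping Sets

The sets of Theorem 7 may be large. If the nodes of least degree are spread over all checks, a counting rule applies to sets of any size. In this section, let $q=d_{\min}-1$ and let $E_0\subseteq E$ be the edges at variable nodes of degree $d_{\min}$.

**Assumption 2** (this section and Appendix B only). We have $d_{\min}\ge3$, every check has at least three edges in $E_0$, and $E_0$ forms a connected graph.

Then $\mu=q$. Indeed, for $x>0$, an edge maximizing $x$ over $E_0$ satisfies $F(x)_e\le qx_e$. The next lemma is proved in Appendix B.

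**Lemma 8.** Under Assumption 2, for each admissible $\sigma$ there is a constant $w>0$ such that, almost surely, $X_e^l/q^l\to w$ for $e\in E_0$ and $\liminf_lX_e^l/q^l\ge w$ for all $e\in E$.

Call $s_v-b_v$ the *margin* of $v$. An elementary set is absorbing when all its margins are positive. Without saturation, the margins must be compared with $d_{\min}$.

**Theorem 9.** Let Assumption 2 hold, let $\sigma$ be admissible, and let $\mathcal S$ be isolated and elementary.

a) If all margins exceed $d_{\min}$, then with positive probability every node of $\mathcal S$ is wrong at every iteration.

b) If all margins are less than $d_{\min}$, then almost surely every node of $\mathcal S$ is eventually correct.

*Proof.* Each check of $B_{\mathcal S}$ has an input edge with type in $E_0$.

For a), take $\Gamma=1+1/d_{\max}$. Then $s_v-1-\Gamma b_v\ge s_v-b_v-2\ge q$, so $z=\mathbf 1$ is a certificate that holds every node. Let $w'=\lim_lwq^l/m_l$ and choose $\alpha$ with $w'/\Gamma<\alpha<w'$. By Lemma 8, condition 2 of Lemma 4 almost surely holds for all large $l$. We conclude as in Theorem 7.

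For b), let $t$ be the largest value of $\limsup_l\,(-y_g^l)/(wq^l)$ over the edges $g$ of $B_{\mathcal S}$. By (2) and Lemma 8, $|t|\le1$, and the value at a degree-one check is $-1$.

Suppose that $t>-1$. It is then attained at a state $g$, and (2) gives $\limsup_l\,(-x_{\bar g}^l)/(wq^l)\ge t$. The update at $v=v(\bar g)$ yields $qt\le(s_v-1)t-b_v$, that is,

$$
(s_v-d_{\min})\,t-b_v\ge0 .
$$

The left side is affine in $t$. It is negative at $t=1$ and equals $d_{\min}-d(v)\le0$ at $t=-1$, which is a contradiction. Hence $t=-1$, and all messages into $\mathcal S$ tend to $+\infty$. ∎

**Example 1.** The protograph with base matrix $[\,3\ \cdots\ 3\ \ 6\,]$ satisfies Assumption 2 and has $\mu=2$. Any loopless multigraph of maximum degree five can be realized on its degree-six nodes. To see this, assign types to the half-edges one at a time, noting that at most five of the six types are ever excluded.

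Consider the graph of the $(8,8)$ set of the IEEE 802.3an code [6], [7], which has $s_v=5$ and $b_v=1$. When it is isolated in a code of constant degree six, it is almost surely corrected. Here its margin is $4>3$, so it traps the non-saturating decoder with positive probability. The same holds for the $(6,6)$ set on the complete graph $K_6$.

**Example 2.** In the same protograph, $K_5$ gives a $(5,10)$ absorbing set with $r=3>\mu$. The ratio test of [7, Sec. IV-D] gives a convergent series, so the linear model predicts a positive limiting failure probability. But the margin is $2<3$, and the set is almost surely corrected when isolated. The model omits the limit that the outside messages place on the output of each degree-two check.

## VII. Finite-Length Codes

In a finite code, messages leaving the trapping set return to it, and DE describes only $O(\log n)$ iterations. The trap nevertheless persists for polynomially many.

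**Theorem 10.** Let $P$ be variable-irregular with no degree-two cycle, and let $\sigma_0$ be admissible. There are $\gamma>0$ and a sequence of finite lifts of lengths $n\to\infty$ with the following property. For each $\sigma\le\sigma_0$ there is a $p>0$ such that, for all large $n$:

a) with probability at least $p$, the non-saturating SPA output is wrong at every iteration $l\le n^\gamma$;

b) the maximum-likelihood frame error rate is at most $\exp(-n^\gamma)$.

*Proof.* By Lemma 1, $\mu>1$. Take $\mathcal S$ and $z$ from Lemma 6 with $\epsilon=1/2$ and $\Gamma=4\Gamma_0\phi_{\max}$.

*1) The codes.* Complete $B_{\mathcal S}$ to a fixed finite cover $G''$ of $P$, and take a lift $G'$ of logarithmic girth from (F2). For each edge $vc$ of $G''$ outside $B_{\mathcal S}$, select an edge $v'c'$ of the same type in $G'$. Since degrees are bounded, the selected edges can be taken at mutual distance $\Omega(\log n)$. Replace each pair by $vc'$ and $v'c$, obtaining a lift $G$.

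A cycle of $G$ not contained in $B_{\mathcal S}$ either lies in $G'$, or joins two distinct endpoints of selected edges by a path of unselected edges of $G'$. It therefore has length $\Omega(\log n)$. Hence contracting $B_{\mathcal S}$ to a vertex leaves a graph of girth greater than $4R+2$, for an integer $R=\Theta(\log n)$.

Call an edge *outer* if it is not in $B_{\mathcal S}$. For an outer edge $e$, let $j(e)$ be the least number of variable nodes on a non-backtracking walk that starts at the contracted vertex and ends by leaving $v(e)$ through $e$. For an outer edge $g$, put $\hat\jmath(g)=0$ if $g$ is an input edge, and $\hat\jmath(g)=\min_{f\in C_g}j(f)$ otherwise. Then $j(e)=1+\min_{g\in V_e}\hat\jmath(g)$. The girth implies the following.

- **(G1)** Input edges have $j(e)>R$. Through iteration $R$, the inputs and the channel values on $\mathcal S$ have the same joint law as in the isolated case.
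- **(G2)** For each outer $e$, at most one $g\in V_e$ has $\hat\jmath(g)\le R$.
- **(G3)** If $l\le R$ and $l<j(e)$, then $x_e^l$ has the law of $X_e^l$.

*2) The event.* Fix $\sigma$, take $\alpha$ from Lemma 2, and let $k=\lceil\log_\mu(\ln^2n)\rceil$. By (G3), (5), and a union bound, the following hold with probability $1-o(1)$. All $|\lambda_v|$ are at most $\ln n$. Every outer edge with $j(e)>k$ has $x_e^k\ge\alpha m_k\phi_e$, and also $|x_e^k|\le\Gamma_0\alpha m_k$ if it is slow.

We apply Lemma 4 with $\alpha/2$ in place of $\alpha$. By (G1) and Lemma 2, there are constants $l_0$ and $\Lambda$ for which its three conditions, with $L=k$, hold with probability at least some constant $2p>0$. We work on the intersection of these two events. The rest of the proof of a) is deterministic.

*3) Crude bounds.* By (4), every slow edge has $|x_e^l|\le\phi_{\max}m_l\ln n$. We claim that all outputs of a check with a slow edge are $O(m_l\ln n)$ in magnitude.

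This is immediate from (2), except for the output on a slow edge $f$ itself. Since $\pi$ is onto, $f=\pi(g)$ for some $g\in V_e$ with $e$ slow. Then

$$
|y_f^{l+1}|\le|x_g^{l+1}|\le|y_e^l|+\ln n+\sum_{g'\in V_e\setminus\{g\}}|x_{\pi(g')}^l|\le|y_e^l|+O(m_l\ln n).
$$

Take the maximum over slow edges and sum over iterations. The claim follows because $\sum_{i\le l}m_i=O(m_l)$.

Also, every edge has $|x_e^k|\le d_{\max}^k\ln n=(\ln n)^{O(1)}$.

*4) The induction.* Let $\Delta$ be a sufficiently large fixed power of $\ln n$. For $k\le l\le\mu^{R/2}$, put

$$
M_l=\alpha m_k\mu^{l-k},\qquad
\epsilon_l=(l-k)\,d_{\max}\Delta\mu^{-R}+\sum_{i=k+1}^{l}\frac{\ln n+\kappa}{M_i}.
$$

Uniformly in this range, $M_l=(1-o(1))\alpha m_l$ and $\epsilon_l=o(1)$. We claim that the outer edges satisfy

$$
x_e^l\ge M_l\bigl[(1-\epsilon_l)\phi_e-\Delta\mu^{-j(e)}\bigr], \tag{8}
$$

$$
|x_e^l|\le M_l\bigl[(\Gamma_0+\epsilon_l)\phi_e+\Delta\mu^{-j(e)}\bigr]\quad\text{if $e$ is slow}. \tag{9}
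$$

At $l=k$, these follow from step 2 when $j(e)>k$, and from the last bound of step 3 otherwise.

Suppose that they hold through iteration $l$. By (G1), at each iteration $i$ with $k\le i\le l$, every input is at least $\alpha m_i/2$ and every slow input has magnitude at most $\Gamma\alpha m_i/2$. Thus Lemma 4 applies with $L=l+1$.

Consider a message $y_g^l$ leaving $B_{\mathcal S}$ on an input edge. At a degree-one check it is at least $-O(m_l\ln n)$, by step 3. At a degree-two check, negating both states does not change it, so Lemma 4 and (2) show that it is at least $-O(m_l)$. Together with (2) and (8) for the remaining edges, this gives

$$
y_g^l\ge M_l\Bigl[(1-\epsilon_l)\min_{f\in C_g}\phi_f-\Delta\mu^{-\hat\jmath(g)}\Bigr]-\kappa_0
$$

for every outer $g$. By (G2),

$$
\sum_{g\in V_e}\mu^{-\hat\jmath(g)}\le\mu^{1-j(e)}+d_{\max}\mu^{-R}. \tag{10}
$$

Summing over $g\in V_e$ and using $F(\phi)\ge\mu\phi$ and $\phi\ge\mathbf 1$ proves (8) at $l+1$.

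If $e$ is slow and $g\in V_e$, then

$$
|y_g^l|\le|x_{\pi(g)}^l|\le M_l\bigl[(\Gamma_0+\epsilon_l)\phi_{\pi(g)}+\Delta\mu^{-\hat\jmath(g)}\bigr].
$$

This follows from step 3 if $g$ is an input edge, and from (9) otherwise. Now (3) and (10) prove (9) at $l+1$.

The held nodes are therefore wrong through iteration $\mu^{R/2}=n^{\Omega(1)}$, which proves a).

*5) Maximum-likelihood decoding.* It suffices to exhibit one good decoder. Run $\lfloor R/2\rfloor$ iterations, and decide each node at distance greater than $R$ from $B_{\mathcal S}$ by the sign of one of its outgoing messages. By (G3) and (5), all these decisions are correct except with probability $n\exp(-\Omega(\mu^{R/2}))$.

Erase the remaining nodes. Their subgraph consists of $B_{\mathcal S}$ with trees attached. In any subset not contained in $\mathcal S$, a node farthest from $B_{\mathcal S}$ has a check of degree one. Since $\mathcal S$ also contains no stopping set, erasure decoding recovers all the erased nodes.

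This proves b). The exponent $\gamma$ can be chosen from $\mu$ and $R$ alone, so it does not depend on $\sigma$. ∎

## VIII. Conclusion

Under Assumption 1, at admissible noise levels and with cycle-free surroundings, removing saturation confines trapping to sets that contain a stopping set exactly when the protograph is variable-regular. The reason is that only then does no elementary codeword have a gain above the growth rate $\mu$ of its surroundings. Any surplus gain can sustain an unsatisfied check. For $d_{\min}\ge3$, attenuating the high-degree nodes in later iterations removes the surplus and the trapping sets that depend on it.

These results establish that the floors exist, but do not predict their levels. The probabilities obtained are small, and the sets are placed in the lifts deliberately, so we make no claim about typical random lifts. Theorem 10 covers $n^\gamma$ iterations, and we have not shown that those finite codes remain trapped forever. Future work may address that question, unstructured irregular ensembles, degree-one variable nodes, and the sets whose margins fall under neither case of Theorem 9.

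## Appendix A: Proof of Lemma 1

a) Write $F(x)_e=\min_{a\in\mathcal A_e}a^Tx$, where $\mathcal A_e$ is a finite set of nonzero nonnegative vectors. Suppose that no $x\ge\mathbf 1$ satisfies all the inequalities $a^Tx\ge\mu x_e$. By Farkas' lemma, some nonnegative combination of the linear forms $a^Tx-\mu x_e$ has nonpositive coefficients that are not all zero.

Grouping the terms by $e$, we obtain a vector $\omega\ge0$ and a matrix $Q$, whose row $e$ is a convex combination of $\mathcal A_e$, such that

$$
\omega^TQ\le\mu\omega^T,\qquad\omega^TQ\ne\mu\omega^T .
$$

The support $W$ of $\omega$ is nonempty and closed in the digraph of $Q$. Let $U\subseteq W$ be a closed irreducible class. For every $t<\mu$ there is an $x>0$ with $Qx\ge F(x)\ge tx$, so $\rho(Q_{UU})\ge\mu$.

Multiply the columns $U$ of the inequality by the positive right Perron vector $h$ of $Q_{UU}$. This gives

$$
\rho(Q_{UU})\,\omega_U^Th+\omega_{W\setminus U}^TQ_{W\setminus U,U}\,h\le\mu\,\omega_U^Th .
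$$

Hence equality holds in the columns $U$, and no arc enters $U$ from $W\setminus U$. Every element of $W$ leads to a closed class, so $W$ is a union of such classes. Both sides vanish in the columns outside $W$. Thus $\omega^TQ=\mu\omega^T$, a contradiction.

b) The vectors $\phi^k=F^k(\phi)/\mu^k$ are nondecreasing in $k$. Let $K_0$ be the set of coordinates at which they are constant. If $K_0$ were empty, then $\phi^k>\phi$ for some $k$. By superadditivity, $\psi=\sum_{i<k}\phi^i$ would satisfy $F(\psi)\ge\mu(\psi+\phi^k-\phi)>\mu\psi$, contrary to the definition of $\mu$.

For $e\in K_0$ we have $F(\phi^k)_e=\mu\phi_e$ for all $k$. Each term $\min_{f\in C_g}\phi_f^k$ of this sum is nondecreasing, and is therefore constant. An edge attaining this minimum for infinitely many $k$ lies in $K_0$ and also attains it at $k=0$. Call that edge $\pi(g)$. Then (3) holds on $K_0$.

Let $K$ be a minimal nonempty subset of $K_0$ closed under $e\mapsto\pi(V_e)$. Its image is also nonempty and closed, so it equals $K$.

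c) Suppose that $\mu=1$, and let $e$ minimize $\phi$ on $K$. By (3), $V_e$ consists of one edge $g$, and $\pi(g)$ is again a minimizer. Repeating this gives an infinite non-backtracking walk through degree-two variable nodes, and hence a degree-two cycle. ∎

## Appendix B: Proof of Lemma 8

*Means.* Define a Markov chain $Q$ on $E_0$ as follows. From $e$, choose $g\in V_e$ uniformly and then $f\in C_g\cap E_0$ uniformly. The matrix $Q$ is a product of two symmetric stochastic matrices, so it is doubly stochastic and all its states are recurrent.

By Assumption 2, two edges of $E_0$ at a variable node have a common successor, and two at a check node have a common predecessor. Connectedness then places all of $E_0$ in one cyclic class, so $Q$ is primitive.

For $e\in E_0$ let $a_e^l=\mathbb E|X_e^l|/q^l$. By (2), $a^{l+1}\le Qa^l+O(q^{-l})$. The average of the entries of $a^l$ therefore converges, say to $w$. Since $Q^k$ tends to the uniform matrix, each entry has upper limit at most $w$, and so each converges to $w$. Lemma 2 gives $w>0$.

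*Upper bound.* Fix $k$ and $e\in E_0$, and unroll $l-k$ iterations through edges of $E_0$. This bounds $|X_e^l|$ by a sum of $q^{l-k}$ message magnitudes at iteration $k$ and fewer than $q^{l-k}$ channel magnitudes, all independent. After division by $q^l$, the sum has mean at most $\max_fa_f^k+q^{-k}\mathbb E|\lambda|$ and variance $O(q^{-l})$.

Apply Chebyshev's inequality and the Borel–Cantelli lemma, and then let $k\to\infty$. We obtain $\limsup_l|X_e^l|/q^l\le w$ almost surely. The same moment bounds give $\mathbb E\max\{0,|X_e^l|/q^l-w\}\to0$. Since $a_e^l\to w$, it follows that $|X_e^l|/q^l\to w$ in probability.

*Lower bound.* Let $f$ be any edge of the tree. Choose $g\in C_f$ with type in $E_0$, and choose $e\in V_g$. Then $|x_e^{l+1}|$ is at most $|\lambda_{v(e)}|+|x_f^l|$ plus $q-1$ message magnitudes with types in $E_0$. Hence $|X_f^l|/q^l\ge w-o(1)$ in probability. By Lemma 2, the absolute value may be dropped.

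Fix $T>(\kappa+2)/w$ and put $\theta=Tq^{-k}$, with $k$ large enough that $\theta\le1/2$. For every $0<\epsilon<w$,

$$
\mathbb E\,e^{-\theta X_f^k}\le e^{-T(w-\epsilon)}+\Pr\{X_f^k<(w-\epsilon)q^k\}+\mathbb E\,e^{-X_f^k/2}.
$$

The last two terms vanish as $k\to\infty$, so we can fix $k$ with $\min_fu_f^k(\theta)\ge Tw-1$. By (6) and induction,

$$
\min_fu_f^l(\theta)\ge\kappa+q^{l-k}(Tw-1-\kappa)\qquad(l\ge k).
$$

Markov's inequality now gives

$$
\Pr\bigl\{X_f^l<\bigl(w-(\kappa+2)/T\bigr)q^l\bigr\}\le\exp(-q^{l-k}).
$$

Apply the Borel–Cantelli lemma and let $T\to\infty$. ∎

## References

[1] R. G. Gallager, "Low-density parity-check codes," *IRE Trans. Inf. Theory*, 1962.

[2] D. J. C. MacKay and M. S. Postol, "Weaknesses of Margulis and Ramanujan-Margulis low-density parity-check codes," *Electron. Notes Theor. Comput. Sci.*, vol. 74, 2003.

[3] T. J. Richardson, "Error floors of LDPC codes," in *Proc. 41st Allerton Conf.*, 2003.

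[4] L. Dolecek, Z. Zhang, V. Anantharam, M. J. Wainwright, and B. Nikolić, "Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[5] J. Sun, "Studies on graph-based coding systems," Ph.D. dissertation, Ohio State Univ., 2004.

[6] C. Schlegel and S. Zhang, "On the dynamics of the error floor behavior in (regular) LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[7] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," arXiv:1202.2826.

[8] X. Zhang and P. H. Siegel, "Quantized iterative message passing decoders with low error floor for LDPC codes," arXiv:1212.6465.

[9] J. O. Brevik and M. E. O'Sullivan, "The sum-product algorithm for degree-2 check nodes and trapping sets," arXiv:1411.2169.

[10] A. Tomasoni, S. Bellini, and M. Ferrari, "Thresholds of absorbing sets in low-density-parity-check codes," arXiv:1401.8168.

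[11] S. Kudekar, T. Richardson, and A. Iyengar, "Analysis of saturated belief propagation decoding of low-density parity-check codes," arXiv:1412.8090.

[12] A. K. Pradhan, A. Thangaraj, and A. Subramanian, "Construction of near-capacity protograph LDPC code sequences with block-error thresholds," arXiv:1510.06828.

[13] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge Univ. Press, 2008.

[14] I. Bondarenko, "Dynamics of piecewise linear maps and sets of nonnegative matrices," *Linear Algebra Appl.*, 2009.

[15] M. Lentmaier, D. V. Truhachev, K. S. Zigangirov, and D. J. Costello, Jr., "An analysis of the block error probability performance of iterative decoding," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[16] B. J. Frey and R. Koetter, "Exact inference using the attenuated max-product algorithm," in *Advanced Mean Field Methods*. MIT Press, 2001.

[17] N. Halabi and G. Even, "On decoding irregular Tanner codes with local-optimality guarantees," *IEEE Trans. Inf. Theory*, 2014.
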